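# The almost sure behavior of the oscillation modulus of the empirical process over affinely invariant classes of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. observations with a continuous density $f$ on $[0,1]^d$. Let $\omega_n(a_n)$ be the supremum of the absolute empirical process over the members of a class $\mathcal C$ that lie in the cube and have volume at most $a_n$. Here $\mathcal C$ is any class of products of convex bodies that is invariant under affine maps of the factors, such as the intervals, the simplices, the ellipsoids or all convex bodies. Einmahl and Ruymgaart (1987) treated intervals for five types of sequences $\{a_n\}$. Under their conditions we find the exact a.s. limit (or upper limit, according to the case) for every such class. The norming is explicit when $na_n=O(\log n)$. For larger $a_n$ it is the sum of an explicit term and the mean of a Poisson supremum. For all convex bodies, under Stute's conditions on $a_n$, the law of the logarithm with constant $(2d\max f)^{1/2}$ always holds if $d\le2$. It holds if and only if $\log(na_n)=o((\log n)^{2/3})$ when $d=3$, and if and only if $na_n=o((\log n)^{(d+1)/(d-3)})$ when $d\ge4$.

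*Keywords:* empirical process, oscillation modulus, convex sets, strong limit theorems.

## 1. Introduction

The oscillation modulus of the empirical process controls the uniform error of procedures that count observations in small windows. Following work of Stute (1982, 1984) and Mason, Shorack and Wellner (1983), its a.s. behavior for multivariate intervals was determined by Einmahl and Ruymgaart (1987, Theorem 3.1) in five ranges of the volume $a_n$. Their limits do not depend on the dimension. We extend that theorem, with the same conditions on $a_n$ and on the density, to every class of convex product sets that is invariant under affine maps of the factors.

Two effects appear that intervals do not show. Thin sets can be tilted, which multiplies $\log(1/a_n)$ by the largest dimension of a factor. The boundary of a set can also adapt to the sample, which produces a second term. We prove that the two contributions add, each with coefficient one.

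The closest general results known to us are those of Alexander (1987) on growth rates and sample moduli for Vapnik–Červonenkis classes. For such classes our results overlap with his. The convex bodies, however, are not a Vapnik–Červonenkis class for $d\ge2$, nor a Donsker class for $d\ge3$. The functional laws of Mason (2004) and Varron (2012) concern translates and dilates of a fixed family. The discrepancy over convex sets of unrestricted volume is studied by Stute (1977), Dudley (1982) and Kur, Dagan and Rakhlin (2019). Peres and Yang (2026) show that the largest empty convex body among $n$ uniform points in the cube has volume asymptotic to $d(\log n)/n$ a.s. Two ideas used below appear in their paper: the count of about $a^{-d}$ essentially different bodies of volume $a$, and a second moment argument for thin slabs.

Section 2 contains the tools, Section 3 the main theorem, and Section 4 its consequences for particular classes. We first fix the notation.

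Let $X_1,X_2,\dots$ be i.i.d. with law $F$ on $I^d$, $I=[0,1]$. Throughout, $F$ has a continuous density $f$ on $I^d$ with maximum $M$. Write $|A|$ for Lebesgue measure, $[x]$ for the integer part, and
$$S_n(A)=\#\{i\le n:X_i\in A\}-nF(A).$$

Let $d=d_1+\dots+d_m$, ordered so that
$$\kappa=d_1=\max_jd_j .$$
A *product body* is a set $C_1\times\dots\times C_m$, where $C_j\subset\mathbb R^{d_j}$ is compact and convex with nonempty interior. Let $\mathcal G$ be the group of maps $T=T_1\times\dots\times T_m$ with $T_j$ invertible and affine on $\mathbb R^{d_j}$, and let $|T|$ be the absolute determinant. A nonempty class $\mathcal C$ of product bodies is *admissible* if it is invariant under $\mathcal G$. Its oscillation modulus is
$$\omega_n(a)=n^{-1/2}\sup\{|S_n(C)|:C\in\mathcal C,\ C\subset I^d,\ |C|\le a\}.\tag{1.1}$$
For $\kappa=1$ this is the modulus of Einmahl and Ruymgaart. For $m=1$ every affinely invariant class of convex bodies is admissible, and $\kappa=d$.

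Fix any $R\ge R_0(d)$, with $R_0$ from Lemma 2.1, and put
$$B=(-R,R)^d,\qquad \mathcal C_*=\{C\in\mathcal C:C\subset B,\ \tfrac14<|C|<1\}.$$
Let $Y_\mu$ be a Poisson process of intensity $\mu$ on $\mathbb R^d$, minus its mean. The boundary term is
$$g(\mu)=E\sup_{C\in\mathcal C_*}|Y_\mu(C)|.\tag{1.2}$$
It does not depend on $F$ or on $\{a_n\}$. We also need $h(x)=(1+x)\log(1+x)-x$.

Since $\mathcal C$ is closed under dilations, each member is the intersection of a decreasing sequence from a fixed countable Hausdorff-dense subclass. Hence $\mathcal C_*$ may be treated as countable. Probabilities involving (1.1) are outer probabilities. The letter $K$ denotes positive constants that may change from line to line and do not depend on $n,a,\mu,\epsilon$. Constants $K_\epsilon$ may also depend on $\epsilon$.

## 2. Basic inequalities

We begin by counting the possible positions of a small body.

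**Lemma 2.1.** *There is $R_0(d)>1$ such that the following holds for $R\ge R_0$. For each $a\in(0,\frac12]$ there is a family $\mathcal T_a\subset\mathcal G$ of maps with $|T|=a$ such that*
$$\#\mathcal T_a\le Ka^{-\kappa}(\log(1/a))^m,$$
*and every product body in $I^d$ of volume at most $a$ lies in $TB$ for some $T\in\mathcal T_a$.*

**Proof.** First consider convex bodies $C\subset I^k$ with $\alpha/2<|C|\le\alpha$. For $\mathbf x=(x_0,\dots,x_k)$ put $T_{\mathbf x}u=x_0+\sum_iu_i(x_i-x_0)$ and $\Delta(\mathbf x)=|T_{\mathbf x}|$. Let $\Delta_C\le k!\alpha$ be the maximum of $\Delta$ on $C^{k+1}$. By Cramer's rule, if $\mathbf x\in C^{k+1}$ and $\Delta(\mathbf x)>0$, then
$$C\subset T_{\mathbf x}[-r,r]^k,\qquad r=\Delta_C/\Delta(\mathbf x).\tag{2.1}$$
In particular $\Delta_C\ge2^{-k-1}\alpha$. Define
$$V(C)=\{\mathbf x\in C^{k+1}:\Delta(\mathbf x)\ge2^{-k-2}\alpha\}.$$
Let $\mathbf x$ be a maximizer and $\Sigma$ its convex hull. For a small $\rho=\rho(k)$, the set $V(C)$ contains $\prod_i((1-\rho)x_i+\rho\Sigma)$. Thus $|V(C)|\ge\alpha^{k+1}/K$.

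Every $V(C)$ lies in $\{\mathbf x\in(I^k)^{k+1}:\Delta(\mathbf x)\le k!\alpha\}$, and this set has measure at most $K\alpha$. Indeed, $\Delta=\rho_1\cdots\rho_k$, where $\rho_i$ is the distance from $x_i$ to the affine hull of its predecessors. Integration over $x_k$ gives at most $K\alpha/(\rho_1\cdots\rho_{k-1})$. For $i<k$ that hull has codimension at least two, so $\int\rho_i^{-1}dx_i\le K$.

A maximal family of bodies with disjoint sets $V(C)$ therefore has at most $K\alpha^{-k}$ members. Choose one $\mathbf x\in V(C)$ for each member. For any other body $C'$ there is a member $C$ and a tuple $\mathbf x'\in V(C')\cap V(C)$. Applying (2.1) to $(C',\mathbf x')$ and to $(C,\mathbf x)$ gives $C'\subset T_{\mathbf x}[-r',r']^k$ with $r'=r'(k)$. Also $|T_{\mathbf x}|\asymp\alpha$.

Now enlarge a product body inside $I^d$ until its volume is $a$. Its factors have volumes in ranges $(\alpha_j/2,\alpha_j]$, where the $\alpha_j\in[a,1]$ are powers of two with $\prod\alpha_j\asymp a$. There are at most $K(\log(1/a))^m$ choices of $(\alpha_j)$. Each requires at most $K\prod\alpha_j^{-d_j}\le Ka^{-\kappa}$ product maps. A dilation by a factor bounded above and below makes their determinants equal to $a$. □

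A *bracket of size $\delta$* consists of all sets between two Borel sets $A_-\subset A_+$ with $|A_+\setminus A_-|\le\delta$. For $k\ge2$ and $\delta\le1$, the convex subsets of a fixed cube in $\mathbb R^k$ are covered by $\exp(K\delta^{-(k-1)/2})$ brackets of size $\delta$. See Bronshtein (1976) or van der Vaart and Wellner (1996, Corollary 2.7.9). Taking products, $\mathcal C_*$ is covered by
$$\exp\big(K\delta^{-(\max(\kappa,2)-1)/2}\big)\quad\text{brackets of size }\delta.\tag{2.2}$$

The function $g$ satisfies, for $\lambda\ge1$,
$$g(\mu)\le g(\lambda\mu)\le\lambda g(\mu),\qquad g(\mu)\le2|B|\mu,\qquad g(\mu)=o(\mu)\ \ (\mu\to\infty).\tag{2.3}$$
The first two inequalities follow from Jensen's inequality, on adding an independent Poisson process and on thinning, respectively. The third is trivial. The last assertion follows from (2.2), since $|Y_\mu(C)|\le\max_\pm|Y_\mu(A_\pm)|+\delta\mu$ on a bracket.

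Let $Y',Y''$ be independent centered Poisson processes, and let $\mathcal A$ be a countable class on which $\operatorname{Var}Y''(A)\le\nu$. Conditioning on $Y'$ and using Chebyshev's inequality gives, for $\sigma=\pm1$,
$$P\Big(\sup_{\mathcal A}\sigma(Y'+Y'')>x-2\nu^{1/2}\Big)\ge\tfrac34P\Big(\sup_{\mathcal A}\sigma Y'>x\Big).\tag{2.4}$$

The next inequality says that the amount $g(\mu)$ can be collected in a thin shell. The interior remains free for an independent large deviation, and this is why the two terms add.

**Inequality 2.1.** *For $\epsilon\in(0,1)$ and $\mu>0$ there are a sign $\sigma$, a Borel set $A$ with $|A|\ge1-\epsilon$, and a countable class $\mathcal A\subset\mathcal C$ whose members satisfy $A\subset C\subset4B$ and $|C|\le1$, such that*
$$P\Big(\sup_{C\in\mathcal A}\sigma Y_\mu(C\setminus A)>g(\mu)-K_\epsilon\mu^{1/2}\Big)\ge1/K_\epsilon.\tag{2.5}$$

**Proof.** Let $Z$ be the supremum in (1.2), and let $D_xZ$ be its change when a point is added at $x$. The Poincaré inequality states that $\operatorname{Var}Z\le\mu\int E(D_xZ)^2dx$ (Last and Penrose (2018, Theorem 18.7)). As $|D_xZ|\le1_B(x)$, we have $Z>g(\mu)-2(|B|\mu)^{1/2}$ with probability at least $3/4$.

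Cover $\mathcal C_*$ by $J=J(\epsilon)$ brackets of size $\epsilon/4$. For some sign $\sigma$ and some bracket, the members $\mathcal A'$ of $\mathcal C_*$ in that bracket satisfy
$$P\Big(\sup_{\mathcal A'}\sigma Y_\mu>g(\mu)-2(|B|\mu)^{1/2}\Big)\ge\frac3{8J}.$$
Its lower end $A'$ satisfies $P(|Y_\mu(A')|>(8J\mu)^{1/2})\le1/(8J)$. Hence (2.5) holds for $(A',\mathcal A')$.

Let $u=\sup_{\mathcal A'}|C|\in(\frac14,1]$. Then $|A'|\ge(1-\epsilon)u$. Dilation by $u^{-1/d}$ gives the required volumes and changes the intensity to $u\mu$. Restore the intensity $\mu$ by (2.4). □

**Inequality 2.2.** *Let $\Pi$ be a Poisson process and $Y=\Pi-E\Pi$. Let $A_1,\dots,A_N$ satisfy $E\Pi(A_i)=\nu$ and $E\Pi(A_i\cap A_j)\le\nu'$ for $i\ne j$. Let $G_i$ be an event independent of $\Pi(A_i)$, with $P(G_i)\ge p$. There is an absolute constant $K_0$ such that, if*
$$0<\epsilon<1,\qquad x\ge-\tfrac12,\qquad\nu'x^2\le1,\qquad\nu x^2\ge K_0\epsilon^{-2}(1+x),$$
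*then*
$$P\Big(\bigcup_iG_i\cap\{|Y(A_i)-\nu x|\le\epsilon\nu|x|\}\Big)\ge\frac{p^2}8\min\big(1,Ne^{-(1+\epsilon)\nu h(x)}\big).\tag{2.6}$$

**Proof.** Put $L_i=(1+x)^{\Pi(A_i)}e^{-\nu x}$ and $\rho=2(\nu(1+x))^{1/2}$. Define
$$E_i=\{|Y(A_i)-\nu x|\le\rho\},\qquad W=\sum_iL_i1_{E_i}1_{G_i}.$$
Under the measure $L_i\,dP$, the count $\Pi(A_i)$ is Poisson with mean $\nu(1+x)$. So $EW\ge\frac34pN$. For $i\ne j$,
$$EL_iL_j=\exp\big(x^2E\Pi(A_i\cap A_j)\big)\le e.$$

We have $|x\log(1+x)|\le Kh(x)$ for $x\ge-\frac12$. A large $K_0$ therefore ensures $\rho\le\epsilon\nu|x|$ and, on $E_i$,
$$\log L_i\le\nu h(x)+\rho|\log(1+x)|\le(1+\epsilon)\nu h(x).$$
Thus $EW^2\le eN^2+Ne^{(1+\epsilon)\nu h(x)}$. Now use $P(W>0)\ge(EW)^2/EW^2$. □

The following form of chaining is needed only in Section 4.

**Inequality 2.3.** *Fix $H\ge2$. Let $\mathcal N_0\subset\mathcal N_1\subset\cdots$ be families of Borel subsets of $B$, with $\emptyset\in\mathcal N_0$ and $\log\#\mathcal N_k\le KH^k$. Suppose that $\mathcal C_*$ is covered by brackets of size $4^{-k}$ with ends in $\mathcal N_k$. Put $e_k(C)=\min_{A\in\mathcal N_k}|C\triangle A|\le4^{-k}$. Then, for $l\ge1$,*
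$$g(\mu)\le K\Big(\mu^{1/2}+\sup_{C\in\mathcal C_*}\sum_{k=0}^l(\mu H^ke_k(C))^{1/2}+H^l+\mu4^{-l}\Big).\tag{2.7}$$

**Proof.** Let
$$\xi=\sup_k\max_{A,A'\in\mathcal N_k}\frac{|Y_\mu(A)-Y_\mu(A')|}{(\mu H^k|A\triangle A'|)^{1/2}+H^k}.$$
By Bernstein's inequality each ratio exceeds $s\ge1$ with probability at most $2\exp(-sH^k/2)$. A union bound gives $E\xi\le K$.

Given $C$, pass from $\emptyset$ through nearest members of $\mathcal N_0,\dots,\mathcal N_l$ to the lower end $A_-$ of a bracket of level $l$ containing $C$. The link from level $k-1$ to level $k$ has symmetric difference at most $2e_{k-1}(C)$, and the last link at most $2\cdot4^{-l}$. Moreover,
$$|Y_\mu(C)-Y_\mu(A_-)|\le|Y_\mu(A_+)-Y_\mu(A_-)|+2\mu4^{-l}.$$
Bound each increment by means of $\xi$, add, and take expectations. □

## 3. Strong limits for the oscillation modulus

The upper bounds rest on one maximal inequality.

**Inequality 3.1.** *Let $a\in(0,\frac12]$, $\mu=Mna$, $G=g(\mu)+|B|\mu n^{-1/2}$ and $v=\mu+2G$. If $t>0$ and $t^2\ge2(\kappa+1)(v+t)$, then*
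$$P\Big(\max_{j\le n}\ \sup_{C\in\mathcal C,\,C\subset I^d,\,|C|<a}|S_j(C)|>G+t\Big)\le Ka^{-\kappa}\Big(\log\frac1a\Big)^me^{-vh(t/v)}.\tag{3.1}$$

**Proof.** Each $C$ in (3.1) belongs to $T\mathcal C_*$ for some $i\ge0$ and some $T\in\mathcal T_{2^{-i}a}$. Fix such $i$ and $T$, and put $Z_j=\sup_{T\mathcal C_*}|S_j|$.

Replace the sample size by an independent Poisson variable of mean $n$, keeping the centering. This changes $EZ_n$ by at most $n^{1/2}F(TB)$. Raising the intensity from $nf$ to $nM$ can only increase the expected supremum. By (2.3),
$$EZ_n\le g(2^{-i}\mu)+|B|2^{-i}\mu n^{-1/2}\le\min(G,3|B|2^{-i}\mu).$$
Choose an integer $i_0$ with $2^{i_0}\ge1+6|B|$, and put $v_i=2^{-(i-i_0)^+}v$. Then
$$v_i\ge n\sup_{T\mathcal C_*}F+2EZ_n.$$
Under this condition, the inequality of Bousquet (2002) for a countable class of sets gives
$$Ee^{\lambda(Z_n-EZ_n)}\le\exp\big(v_i(e^\lambda-1-\lambda)\big),\qquad\lambda\ge0;$$
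see also Giné and Nickl (2016, Theorem 3.3.9). Since $(Z_j)$ is a submartingale, Doob's inequality yields
$$P\Big(\max_{j\le n}Z_j>G+t\Big)\le e^{-v_ih(t/v_i)}.$$

For $0<u\le v$,
$$-u\frac d{du}\big(uh(t/u)\big)=t-u\log(1+t/u)\ge\frac{t^2}{2(u+t)}\ge\kappa+1.$$
The last probability is therefore at most $2^{-(\kappa+1)(i-i_0)^+}e^{-vh(t/v)}$. Sum over $T$ and $i$, using Lemma 2.1. □

**Theorem 3.1.** *Let $\mathcal C$ be admissible, and let $F$ have a continuous density on $I^d$ with maximum $M$. Let $a_n\in(0,1)$ decrease to $0$, and put $\mu_n=Mna_n$.*

(a) *If $\log(1/a_n)/\log\log n\to c\in[0,\infty)$ and $na_n\uparrow$, then*
$$\limsup_{n\to\infty}\frac{n^{1/2}\omega_n(a_n)}{g(\mu_n)+(2(1+\kappa c)\mu_n\log\log n)^{1/2}}=1\quad a.s.\tag{3.2}$$

(b) *If $\log(1/a_n)/\log\log n\to\infty$, $na_n/\log n\to\infty$ and $na_n\uparrow$, then*
$$\lim_{n\to\infty}\frac{n^{1/2}\omega_n(a_n)}{g(\mu_n)+(2\kappa\mu_n\log(1/a_n))^{1/2}}=1\quad a.s.\tag{3.3}$$

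(c) *If $na_n/\log n\to c\in(0,\infty)$, and $\beta>1$ solves $\beta(\log\beta-1)+1=\kappa/(cM)$, then*
$$\lim_{n\to\infty}\frac{n^{1/2}\omega_n(a_n)}{\log n}=cM(\beta-1)\quad a.s.\tag{3.4}$$

(d) *If $na_n/\log n\to0$, $\log(1/a_n)/\log n\to1$ and $n^2a_n\uparrow$, then*
$$\lim_{n\to\infty}\frac{n^{1/2}\omega_n(a_n)}{\log n}\log\frac{\log n}{na_n}=\kappa\quad a.s.\tag{3.5}$$

(e) *If $a_n=n^{-c}$ with $c>1$, then*
$$\limsup_{n\to\infty}n^{1/2}\omega_n(a_n)=\Big[\frac{\kappa c}{c-1}\Big]\quad a.s.\tag{3.6}$$
*When $\kappa c/(c-1)$ is not an integer, the limit exists, and it is enough that $\log(1/a_n)/\log n\to c$.*

**Proof.** We treat (a)–(d) together. Let $h^{-1}$ be the inverse of $h$ on $[0,\infty)$, and put
$$b(\mu,\Lambda)=\mu h^{-1}(\Lambda/\mu),\qquad\Lambda_n=\kappa\log(1/a_n)+\log\log n,\qquad b_n=b(\mu_n,\Lambda_n).$$
The function $b$ increases in both arguments and is homogeneous of degree one. From the behavior of $h$ at $0$ and $\infty$,
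$$b_n\sim\begin{cases}(2\mu_n\Lambda_n)^{1/2}&\text{in (a) and (b)},\\ cM(\beta-1)\log n&\text{in (c)},\\ \kappa\log n\big/\log\big((\log n)/(na_n)\big)&\text{in (d)}.\end{cases}$$
In all four cases $b_n\to\infty$ and $b_n^2\ge2\mu_n\Lambda_n$. Hence
$$b_n^2/(\mu_n+b_n)\to\infty.\tag{3.7}$$
By (2.3), $g(\mu_n)=o(b_n)$ in (c) and (d). So we must compare $n^{1/2}\omega_n(a_n)$ with
$$\gamma_n=g(\mu_n)+b_n.$$
Fix a small $\epsilon>0$. The estimates below hold for all sufficiently large indices.

*Upper bounds in* (a)–(d). Put $n_k=[(1+\epsilon)^k]$. Apply Inequality 3.1 with sample size $n_{k+1}$, with $a=(1+\epsilon)a_{n_k}$, and with $t=b(v,(1+\epsilon)\Lambda_{n_k})$. For $n_k<n\le n_{k+1}$, the conditions on $a_n$ give
$$\mu_n\le\mu\le(1+K\epsilon)\mu_n,\qquad\Lambda_{n_k}\le\Lambda_n\le(1+\epsilon)\Lambda_{n_k}.$$
Thus $t\ge b_n$ and $v\le K\mu_n$, and the condition on $t$ follows from (3.7).

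In (a)–(c) we have $v\sim\mu$ by (2.3). In (d), a bounded factor in the first argument of $b$ has no asymptotic effect. In every case, therefore, $t\le(1+K\epsilon)b_n$. Also $G\le(1+K\epsilon)g(\mu_n)+o(b_n)$, so $G+t\le(1+K\epsilon)\gamma_n$.

The right side of (3.1) is at most $K_\epsilon(\log n_k)^{-1-\epsilon}$, which is summable in $k$. The Borel–Cantelli lemma gives $\limsup n^{1/2}\omega_n(a_n)/\gamma_n\le1$ a.s.

*Lower bounds in* (a)–(d). Choose a cube $D\subset I^d$ with $F(D)\le\frac12$ on which $f\ge(1-\epsilon)M$. Put
$$a=(1-\epsilon)a_n,\qquad s=a^\epsilon,\qquad\theta=a/s^d,\qquad\tau=\theta/s.$$
Write points as $(y,z,w)\in\mathbb R^{\kappa-1}\times\mathbb R\times\mathbb R^{d-\kappa}$. For $u\in(\tau\mathbb Z)^\kappa\cap I^\kappa$ define
$$T_u(y,z,w)=s\,\big(y,\ \theta z+u\cdot(y,1),\ w\big).$$
Then $T_u\in\mathcal G$ and $|T_u|=a$. All sets $T_u(4B)$ lie in one cube of side $Ks$, whose translates we call *cells*. The cube $D$ contains at least $s^{-1/2}$ disjoint cells.

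For $u\ne u'$, the sets $T_u(4B)$ and $T_{u'}(4B)$ can meet only over points $sy$ with $|(u-u')\cdot(y,1)|\le8R\theta$. If $u$ and $u'$ differ only in the last coordinate, there is no such $y$. Otherwise these $y$ occupy measure at most $K\theta/\tau$ in $(-4R,4R)^{\kappa-1}$. Hence
$$|T_u(4B)\cap T_{u'}(4B)|\le Kas.\tag{3.8}$$
Keep $N=[\tau^{-\kappa}]$ of the maps, except in case (a) with $c=0$, where we keep $N=1$. Put $q_n=1/\log n$ in (a) and $q_n=1$ otherwise. Then
$$(1-K\epsilon)\Lambda_n\le\log(N/q_n)\le\Lambda_n.\tag{3.9}$$

Let $Y'$ be a centered Poisson process of intensity $(1-2\epsilon)Mn$ on $D$, and put $\mu'=(1-2\epsilon)Mna$. We claim that each cell in $D$ contains a countable family of members of $\mathcal C$, of volume at most $a$, such that for a suitable sign $\sigma$
$$P\big(\sigma Y'(C)>(1-K\epsilon)\gamma_n\text{ for some }C\text{ in the family}\big)\ge q_n/K_\epsilon.\tag{3.10}$$

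To prove this, translate the maps $T_u$ to the given cell. In (a) and (b), take $\sigma,A,\mathcal A$ from Inequality 2.1 for $\mu'$, and let
$$G_u=\Big\{\sup_{C\in\mathcal A}\sigma Y'(T_u(C\setminus A))>g(\mu')-K_\epsilon\mu'^{1/2}\Big\}.$$
In (c) and (d), take $\sigma=1$ and $\mathcal A=\{A\}$, where $A\in\mathcal C$, $A\subset4B$ and $|A|=1$, and let $G_u$ be the sure event. In either case $P(G_u)\ge1/K_\epsilon$, and $G_u$ is independent of $Y'(T_uA)$.

Put $\nu=\mu'|A|$, and choose $x$ of sign $\sigma$ with
$$(1+\epsilon)\nu h(x)=\log(N/q_n).$$
A negative sign occurs only in (a) and (b). There $\Lambda_n=o(\nu)$, so $x$ exists and tends to $0$. By (3.9), $(1-K\epsilon)b_n\le\nu|x|\le2b_n$. In particular $\nu x^2/(1+x)\to\infty$, by (3.7).

If $N=1$, take $\nu'=0$. Otherwise (3.8) allows $\nu'=K\mu_ns$, and then
$$\nu'x^2\le Ka_n^\epsilon b_n^2/\mu_n\to0.$$
Here we used that $b_n^2/\mu_n$ is $O(\log(1/a_n))$ in (a) with $c>0$, in (b) and in (c), and is $n^{o(1)}$ in (d). Inequality 2.2 thus applies to the sets $T_uA$. On the event in (2.6), some $u$ and some $C\in\mathcal A$ satisfy
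$$\sigma Y'(T_uC)=\sigma Y'(T_uA)+\sigma Y'(T_u(C\setminus A))>(1-K\epsilon)\gamma_n,$$
by (2.3) and $\mu_n^{1/2}=o(b_n)$. This proves (3.10).

Now let $\zeta(t)$ be a Poisson process of unit rate, independent of the observations. Let $\Pi_t$ be the point process of the first $\zeta(t)$ observations.

In (b)–(d), (2.4) transfers (3.10) from $Y'$ to $\Pi_n-nF$. Disjoint cells are independent, so all cells fail with probability at most $\exp(-s^{-1/2}/K_\epsilon)$. This is summable in $n$, since eventually $s^{-1/2}\ge(\log n)^2$. The likelihood ratio of the fixed sample restricted to $D$, relative to $\Pi_n$ restricted to $D$, is at most
$$\frac{\max_jP(\Pi_n(D^c)=j)}{P(\zeta(n)=n)}\le K,$$
by Stirling's formula and $F(D)\le\frac12$. The failure probabilities for the fixed sample are thus summable too. Hence $\liminf n^{1/2}\omega_n(a_n)/\gamma_n\ge1-K\epsilon$ a.s.

In (a), take $n_k=r^k$ with an integer $r\ge1/\epsilon$. Thinning $\Pi_{n_k}-\Pi_{n_{k-1}}$ produces independent processes $Y_k'$ of the kind used in (3.10). The corresponding events $E_k$ are independent and have divergent probability sum, so infinitely many occur a.s. On $E_k$, let $C_k$ be the first successful set in a fixed enumeration.

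Given $k_0<k_1$, condition on $k$ being the last index in $[k_0,k_1]$ for which $E_k$ occurs, and on $C_k$. This involves only $Y'_k,\dots,Y'_{k_1}$, which are independent of $\Pi_{n_k}-n_kF-Y_k'$. The latter process exceeds $\epsilon b_{n_k}$ in absolute value at $C_k$ with conditional probability at most $\mu_{n_k}/(\epsilon b_{n_k})^2$, which tends to $0$. Let $k_1\to\infty$ and then $k_0\to\infty$. It follows that a.s., for infinitely many $k$,
$$|\Pi_{n_k}(C_k)-n_kF(C_k)|>(1-K\epsilon)\gamma_{n_k}.$$

Put $n'=\zeta(n_k)$. The law of the iterated logarithm gives $n'\sim n_k$ and $|n'-n_k|F(C_k)=o(b_{n_k})$ a.s. The monotonicity conditions give $a_{n'}\sim a_{n_k}$, so $|C_k|\le a_{n'}$ and $\gamma_{n'}\sim\gamma_{n_k}$. Thus $\limsup n^{1/2}\omega_n(a_n)/\gamma_n\ge1-K\epsilon$ a.s. Letting $\epsilon\downarrow0$ completes (a)–(d).

*Case* (e). Since $\mu_n\to0$, only the largest number of observations in one set matters. Let $k>\kappa c/(c-1)$ be an integer, and put $a=a_{2^j}$. The probability that some $TB$, $T\in\mathcal T_a$, contains $k$ of the first $2^{j+1}$ observations is at most
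$$Ka^{-\kappa}(\log(1/a))^m(2^ja)^k=2^{j(\kappa c-(c-1)k+o(1))}.$$
This is summable, and the upper bound follows by monotonicity.

For the lower bound let $k=[\kappa c/(c-1)]\ge\kappa$. Move the origin to an interior point of $I^d$ where $f>0$. Choose small cubes $V_1,\dots,V_k\subset[-1,1]^{\kappa-1}$ such that any $\kappa$ points from different cubes span a simplex of volume at least $1/K$. For $\kappa=1$ the coordinate $y$ is absent.

Fix a small $\delta>0$, and let $a\le\frac12$. Call a $k$-tuple of points $(y_i,z_i,w_i)\in[-\delta,\delta]^d$ *good* if $y_i\in\delta V_i$ and, for some affine function $\ell$, $|z_i-\ell(y_i)|\le\delta a$ for all $i$. In that case $|\ell|\le K\delta$ on $[-\delta,\delta]^{\kappa-1}$, with $K$ independent of $\delta$. The tuple lies in $T[-1,1]^d$, where
$$T(y,z,w)=(\delta y,\ \delta az+\ell(\delta y),\ \delta w).$$
Fix $C_0\in\mathcal C$ containing $[-1,1]^d$. If $\delta$ is small enough, then $TC_0\subset I^d$ and $|TC_0|\le a$. So every good tuple lies in one of the sets in (1.1).

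A tuple of $k$ observations is good with probability at least $a^{k-\kappa}/K$. To see this, place the first $\kappa$ points close to $z=0$, and the others within $\delta a$ of the interpolating affine function. Given any $r$ of the points, the conditional probability of a good tuple is at most $Ka^{k-\max(r,\kappa)}$, because $\kappa$ points determine $\ell$ up to $Ka$.

From $n$ observations form $k$ disjoint groups of size $[n/k]$. Let $W$ count the good tuples whose $i$-th point comes from the $i$-th group. Classifying pairs of tuples by their number $r$ of common points gives, for $na\le1$,
$$\frac{\operatorname{Var}W}{(EW)^2}\le K\sum_{r=1}^kn^{-r}a^{-(r-\kappa)^+}\le K\big(n^{-1}+n^{-k}a^{\kappa-k}\big).\tag{3.11}$$

Take $n=2^j$ and $a=a_{2^{j+1}}$. If $k<\kappa c/(c-1)$, the right side of (3.11) is summable in $j$. Chebyshev's inequality and monotonicity then give $\liminf n^{1/2}\omega_n(a_n)\ge k$ a.s. If $k=\kappa c/(c-1)$ and $a_n=n^{-c}$, the right side is bounded, so $P(W>0)\ge1/K$. Apply this to the independent blocks $\{X_i:2^j<i\le2^{j+1}\}$ and use the second Borel–Cantelli lemma. □

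## 4. Applications to particular classes

### 4.1. Classes with a negligible boundary term

**Corollary 4.1.** *In the setting of Theorem 3.1, suppose that $\kappa\le2$, or that all factors of members of $\mathcal C$ are ellipsoids or polytopes with a bounded number of vertices. Then in case* (a)
$$\limsup_{n\to\infty}\frac{\omega_n(a_n)}{(a_n\log\log n)^{1/2}}=(2(1+\kappa c)M)^{1/2}\quad a.s.,$$
*and in case* (b)
$$\lim_{n\to\infty}\frac{\omega_n(a_n)}{(a_n\log(1/a_n))^{1/2}}=(2\kappa M)^{1/2}\quad a.s.\tag{4.1}$$

**Proof.** Inequality 2.3 applies with $H=2$. For $\kappa\le2$ this is (2.2). In the other cases there are Hausdorff $\delta$-nets of size polynomial in $1/\delta$, and inner and outer parallel bodies give brackets of size $K\delta$. Taking $8^l\asymp\mu$ yields $g(\mu)=O(\mu^{1/2})$. □

For $\kappa=1$, this corollary and parts (c)–(e) are Theorem 3.1 of Einmahl and Ruymgaart (1987).

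### 4.2. All convex bodies

Now let $m=1$ and let $\mathcal C$ consist of all convex bodies, so that $\kappa=d$. Corollary 4.1 covers $d\le2$. For $d\ge3$ we need the order of $g$.

**Lemma 4.1.** *As $\mu\to\infty$, we have $g(\mu)\asymp\mu^{1/2}(\log\mu)^{3/4}$ for $d=3$, and $g(\mu)\asymp\mu^{(d-1)/(d+1)}$ for $d\ge4$.*

For $d\ge4$ this is the known order of the unrestricted discrepancy; see Kur, Dagan and Rakhlin (2019). For $d=3$ the bounds of Stute (1977) and Dudley (1982) are too far apart for our purpose, so we prove this auxiliary lemma in Section 4.3. We do not show that the ratios in the lemma converge.

**Theorem 4.1.** *Let $\mathcal C$ be the class of all convex bodies, and assume the conditions of Theorem 3.1*(b). *Then* (4.1), *with $\kappa=d$, holds if and only if*
$$\log(na_n)=o\big((\log n)^{2/3}\big)\quad\text{for }d=3,$$
$$na_n=o\big((\log n)^{(d+1)/(d-3)}\big)\quad\text{for }d\ge4.$$

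**Proof.** By (3.3), (4.1) is equivalent to $g(\mu_n)^2/\mu_n=o(\log(1/a_n))$. Apply Lemma 4.1 and use $\log(1/a_n)=\log n-\log(na_n)$. □

In particular, if $d\ge3$ and $a_n=n^{-\alpha}$ with $0<\alpha<1$, the boundary term dominates in (3.3), and the ratio in (4.1) tends to infinity a.s.

### 4.3. Proof of Lemma 4.1

*Upper bounds.* Use (2.2) and (2.7) with $H=2^{d-1}$ and $2^{(d+1)l}\asymp\mu$. This settles $d\ge4$. For $d=3$ we enlarge the families $\mathcal N_k$, keeping $\log\#\mathcal N_k\le K4^k$, so that
$$\sum_k16^ke_k(C)^2\le K\qquad(C\in\mathcal C_*).\tag{4.2}$$
Hölder's inequality then bounds the sum in (2.7) by $K\mu^{1/2}l^{3/4}$. This use of square summability follows Talagrand's (2014) treatment of the theorem of Leighton and Shor (1989). To prove (4.2) we use the bases of Alpert (1993) and a coding in the manner of Birgé and Massart (2000).

Group the supporting half-spaces of $C$ by the index and sign of an absolutely largest coordinate of the normal. This writes $C$ as an intersection of six epigraphs, taken in the signed coordinate directions. They belong to convex functions $\varphi$ on $\mathbb R^2$ for which $|\varphi(0)|$ and the Lipschitz constant are at most $K$. After rescaling, it suffices to approximate such functions in $L^1(I^2)$ from sets of cardinality $\exp(K4^k)$, with errors satisfying (4.2). By mollification and Fatou's lemma we may assume that $\varphi$ is smooth.

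Let $\mathcal V_j$ consist of the functions that have degree at most two in each variable on every dyadic square of side $2^{-j}$. The space $\mathcal V_1\ominus\mathcal V_0$ has an orthonormal basis of 27 tensor products. In each product, one factor is orthogonal to $1,x,x^2$. Thus $\varphi$ is the sum of its projection on $\mathcal V_0$ and 27 series
$$\sum_{j\ge0}4^{-j}\sum_Qc_Q\psi_Q.$$
Here $Q$ runs through the squares of level $j$, and $\psi_Q$ is a basis function $\psi$ transported to $Q$ without change of height. Round the nine coefficients of the projection to multiples of $8^{-k}$. It remains to treat one series.

Suppose that the first factor of $\psi$ has the vanishing moments, and put $u=\partial_1^2\varphi$. Then $u\ge0$ and $\int_{I^2}u\le K$. Two integrations by parts give $c_Q=4^j\int_Qu\Theta_Q$. The function $\Theta_Q$ is bounded by $K$, has integral zero, and is $K2^j$-Lipschitz on each child of $Q$.

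Let $u_i$ be the average of $u$ over the squares of level $i$, and put $\delta_i=u_{i+1}-u_i$. Since $\delta_i$ has mean zero on each square of level $i$,
$$|c_Q|\le K\sum_{i\ge j}2^{j-i}\,4^j\int_Q|\delta_i|.$$
Let $p=3/4$. The function $x^p$ is subadditive, and $\delta_i$ is constant on the squares of level $i+1$. Hence
$$4^{-j}\sum_Q|c_Q|^p\le K\sum_{i\ge j}2^{-p(i-j)}4^{(1-p)(i-j)}\|\delta_i\|_p^p=K\sum_{i\ge j}2^{-(i-j)/4}\|\delta_i\|_p^p.\tag{4.3}$$

For $0\le x\le4$ we have $x^p\le1+p(x-1)-(x-1)^2/K$. Apply this to $u_{i+1}/u_i$ on $\{u_i>0\}$; elsewhere $\delta_i=0$. Together with Hölder's inequality and $\int u_i^p\le K$, this gives
$$\|\delta_i\|_p^2\le K\int_{\{u_i>0\}}u_i^{p-2}\delta_i^2\le K\Big(\int u_i^p-\int u_{i+1}^p\Big).$$
So $\sum_i\|\delta_i\|_p^2\le K$. Let $\beta_j$ be the least integer power of two that is at least $2^{-j}$ and at least $(4^{-j}\sum_Q|c_Q|^p)^{1/p}$. By (4.3) and Young's inequality in $\ell^{2/p}$, we have $\sum_j\beta_j^2\le K$.

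For given $k$, put $t_j=16^{j-k}\beta_j$, and round each $c_Q$ towards zero to an integer multiple $n_Qt_j$. The $L^1$ error at level $j$ is at most $16^{-j}\sum_Q\min(|c_Q|,t_j)$. Bound the minimum by $t_j$ if $j\le k$, and by $|c_Q|^{3/4}t_j^{1/4}$ if $j>k$. The total error is then at most
$$4^{-k}\sum_j2^{-|j-k|}\beta_j.$$
These errors satisfy (4.2).

It remains to count the approximants. At level $j$,
$$\sum_Q|n_Q|^p\le s_j:=2^{3k-j},$$
so all $n_Q$ vanish for $j>3k$. For any $\lambda>0$, the logarithm of the number of such integer vectors is at most
$$\lambda s_j+4^j\log\sum_{n\in\mathbb Z}e^{-\lambda|n|^p}.$$
For $j\le k$, take $\lambda=8^{j-k}$ to get $K4^j(1+k-j)$. For $j>k$, take $\lambda=3(j-k)$ to get $K4^k(j-k)2^{k-j}$. These bounds sum to at most $K4^k$. Finally, each $\beta_j$ with $j\le3k$ has at most $j+K$ possible values. This proves (4.2).

*Lower bounds.* We perturb a paraboloid on successive scales, adapting the idea of Shor (1986). Let $J$ be a finite set of consecutive positive integers. Put $\eta=\eta_0(\#J)^{-1/2}$, where $\eta_0$ is a small constant, and assume that
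$$\nu_j:=2^{1-d}\mu\eta4^{-j(d+1)}\ge1\qquad(j\in J).$$
Let $\chi$ be smooth and supported inside $I^{d-1}$, with $0\le\chi\le1$ and $\chi=1$ on the concentric cube of half the side. For a grid cube $Q\subset I^{d-1}$ of side $4^{-j}$, let $\chi_Q$ be the transported function and $Q^*$ the corresponding middle cube.

Start from $\varphi=\varphi_0$, where $\varphi_0(y)=\frac14+\|y\|^2/(4d)$, and run through $j\in J$ in increasing order. Let $\Gamma$ be the Hessian of the current $\varphi-\varphi_0$, with the Euclidean matrix norm. Call a cube $Q$ of side $4^{-j}$ *active* if $\|\Gamma\|\le1/(4d)$ on $Q$. For each active cube, inspect the Poisson count in
$$A_Q=\{(y,z):y\in Q^*,\ |z-\varphi(y)|\le\tfrac12\eta16^{-j}\}.$$
Add an independent uniform variable on $(0,1)$ to the count. Put $\sigma_Q=1$ if the sum exceeds the median of the corresponding sum for a Poisson variable of mean $\nu_j$, and $\sigma_Q=-1$ otherwise. Then subtract $\sigma_Q\eta16^{-j}\chi_Q$ from $\varphi$.

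Over $Q^*$, all later graphs and inspected regions lie within $\eta16^{-j}/15$ of the new graph. Hence the inspected regions are disjoint. Given the past, the counts at level $j$ are therefore independent Poisson variables of mean $\nu_j$, and the signs are fair. The final set $C=\{(y,z)\in I^d:z\ge\varphi(y)\}$ contains $A_Q$ if $\sigma_Q=1$, and misses it otherwise.

Each step changes $\Gamma$ by at most $K\eta\le1/(4d)$, and only on active cubes. So $\|\Gamma\|\le1/(2d)$ throughout, $\varphi$ is convex, and $C\in\mathcal C_*$ for small $\eta_0$.

At the center of a cube $Q$ of level $j$, $\Gamma$ is a sum of at most $\#J$ martingale differences of norm at most $K\eta$. Its second moment there is at most $K\eta_0^2$. Before step $j$, its oscillation on $Q$ is at most $K\eta\sum_{i<j}4^{i-j}\le K\eta_0$. For small $\eta_0$, each cube is thus active with probability at least $\frac12$.

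Given the past, an active cube contributes
$$E\,Y_\mu(A_Q)1_{\{\sigma_Q=1\}}=\tfrac12E|N_j-m_j|\ge\nu_j^{1/2}/K$$
to $EY_\mu(C)$. Here $N_j$ is Poisson with mean $\nu_j$, and $m_j$ is the integer part of the median above. Given all inspections, the uninspected part of $C$ contributes mean zero. Consequently
$$g(\mu)\ge EY_\mu(C)\ge\frac1K\sum_{j\in J}4^{j(d-1)}\nu_j^{1/2}.$$

For $d\ge4$, take a single level with $1\le\nu_j\le K$. This gives $\mu^{(d-1)/(d+1)}/K$. For $d=3$, take $J=\{1,\dots,l\}$ with $l=[\frac15\log_4\mu]$. Then all $\nu_j\ge1$ for large $\mu$, and the sum equals $\frac12l(\mu\eta)^{1/2}\asymp\mu^{1/2}l^{3/4}$. □

## References

Alexander, K.S. (1987), Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Related Fields* **75**, 379–423.

Alpert, B.K. (1993), A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.* **24**, 246–262.

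Birgé, L. and P. Massart (2000), An adaptive compression algorithm in Besov spaces, *Constr. Approx.* **16**, 1–36.

Bousquet, O. (2002), A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

Bronshtein, E.M. (1976), ε-entropy of convex sets and functions, *Siberian Math. J.* **17**, 393–398.

Dudley, R.M. (1982), Empirical and Poisson processes on classes of sets or functions too large for central limit theorems, *Z. Wahrsch. Verw. Gebiete* **61**, 355–368.

Einmahl, J.H.J. and F.H. Ruymgaart (1987), The almost sure behavior of the oscillation modulus of the multivariate empirical process, *Statist. Probab. Lett.* **6**, 87–96.

Giné, E. and R. Nickl (2016), *Mathematical Foundations of Infinite-Dimensional Statistical Models* (Cambridge University Press).

Kur, G., Y. Dagan and A. Rakhlin (2019), Optimality of maximum likelihood for log-concave density estimation and bounded convex regression, arXiv:1903.05315.

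Last, G. and M. Penrose (2018), *Lectures on the Poisson Process* (Cambridge University Press).

Leighton, T. and P. Shor (1989), Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, *Combinatorica* **9**, 161–187.

Mason, D.M. (2004), A uniform functional law of the logarithm for the local empirical process, *Ann. Probab.* **32**, 1391–1418.

Mason, D.M., G.R. Shorack and J.A. Wellner (1983), Strong limit theorems for oscillation moduli of the uniform empirical process, *Z. Wahrsch. Verw. Gebiete* **65**, 83–97.

Peres, Y. and B. Yang (2026), Maximal volume of convex bodies avoiding random points and lacunary dilates, arXiv:2610.09790.

Shor, P.W. (1986), The average-case analysis of some on-line algorithms for bin packing, *Combinatorica* **6**, 179–200.

Stute, W. (1977), Convergence rates for the isotrope discrepancy, *Ann. Probab.* **5**, 707–723.

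Stute, W. (1982), The oscillation behavior of empirical processes, *Ann. Probab.* **10**, 86–107.

Stute, W. (1984), The oscillation behavior of empirical processes: the multivariate case, *Ann. Probab.* **12**, 361–379.

Talagrand, M. (2014), *Upper and Lower Bounds for Stochastic Processes* (Springer, Heidelberg).

van der Vaart, A.W. and J.A. Wellner (1996), *Weak Convergence and Empirical Processes* (Springer, New York).

Varron, D. (2012), A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function, arXiv:1201.5515.
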